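# Periodic limit law for the minority game with unequal fractions and noisy choice in the herd regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minority game with real histories, steplike payoff and random quenched strategies, so that the fractions of agents have unequal sizes. Utilities start from zero. With a fixed, arbitrarily small probability $\theta\in(0,1)$, an agent uses a random one of its strategies instead of the best one. We let the number of agents $N$ tend to infinity, then the memory $m$, and follow the game for any fixed number of periods of length $2^{m+1}$. We prove that the disorder does not destroy the period: at phase $f$ of each period, the proportion of histories seen an odd number of times tends to $2f(1-f)$. We also find the exact joint limit law of the phase, the quenched bias of the current history and the demand. The demand has an inverse-square tail, and its conditional mean is of order $N2^{-m/2}$ and opposite in sign to the bias. The case $\theta=0$ and the stationary state are not covered.

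*Keywords:* minority game, quenched disorder, de Bruijn graph, predictability

## 1. Introduction

In the herd regime of the minority game (MG) [1], agents greatly outnumber the $P=2^m$ possible histories. The demand then makes large excursions, and successive occurrences of a history tend to produce opposite outcomes [2].

Replica analysis [3] describes stationary averages, and the generating functional method has been formulated for real histories [4]. Jefferies, Hart and Johnson [5] related the observed period $2P$ to Eulerian trails in the de Bruijn graph. Ho, Man, Chow and Chau [6] argued from simulations that the game nearly resets every $2P$ steps and that this raises the variance. They asked for an analytical solution that includes the periodic motion. Acosta, Caridi, Guala and Marenco [7] proved strict alternation for a population containing every possible agent. They expressed the demand through the number of histories seen an odd number of times.

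Wawrzyniak and Wiślicki [8] grouped agents with the same strategies into fractions and represented the game as a Markov chain, which they solved for $m=1$ and equal fractions. They stressed that randomly drawn strategies do not reproduce this reference system, however large $N$ is. The imbalance between fractions biases the random transitions and makes the demand predictable. Two questions remain: whether the periodic structure survives this bias at large memory, and what the resulting law of the demand is.

We answer both for a noisy choice rule of the kind studied in [9], over any fixed number of periods. The noise does not wash out the disorder. The random decisions are signs of Gaussian variables, and for a fixed history these variables have correlation $1/S$ even in states with disjoint supports, where $S$ is the number of strategies per agent.

The proof uses the fact that the game passes little information from one period to the next. We show that a period started from any fixed, almost reset state ends in another such state. The failure probability is small enough to be summed over all starting states.

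Several tools have precedents. Our excursions resemble those of rotor walks [10]. Stepwise exposure of a random shift register is used in [11], sequential Gaussian conditioning in [12], and estimation of cuts from a random sample in [13].

Section 2 defines the game, Section 3 states the results, and Section 4 proves them.

## 2. The formal definition of the game

Fix $S\ge2$ and $\theta\in(0,1)$, and write
$$P=2^m,\qquad n=m+1,\qquad M=2P.$$
A history is a word $v\in\{-1,1\}^m$, and a strategy maps histories to $\{-1,1\}$. Agent $i\le N$ holds strategies $\beta_i^1,\dots,\beta_i^S$. They are all drawn independently and uniformly, once and for all.

At time $t$ the history is $\mu(t)$, and agents choose independently. With probability $1-\theta$ an agent uses its strategy of highest utility, breaking ties uniformly. With probability $\theta$ it uses a uniformly chosen one of its $S$ strategies.

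The demand $A(t)$ is the sum of the actions. The minority action is $a^*(t)=-\operatorname{sgn}A(t)$, with a fair coin if $A(t)=0$. It is appended to the history, whose first letter is dropped. The initial history is arbitrary and nonrandom.

The payoff is steplike and utilities start at zero, so
$$U_\beta(t)=\sum_v\beta(v)x_v(t),\qquad x_v(t)=\sum_{t'<t:\ \mu(t')=v}a^*(t').$$

An event holds *in the herd limit* if $\lim_{m\to\infty}\liminf_{N\to\infty}\Pr(\text{event})=1$. Convergence in the herd limit means convergence in probability in this sense. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $S$ and $\theta$, and $m$ is taken large.

## 3. Macroscopic observables

The *phase* $f(t)$ is the fractional part of $t/M$. The $j$-th *period* is the interval $(j-1)M\le t<jM$, and $\langle\cdot\rangle_j$ denotes the time average over it.

Let $k(t)$ be the number of histories that occurred an odd number of times before $t$. Define the quenched bias and the rescaled demand by
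$$\Omega_v=\frac1{\sqrt{NS}}\sum_{i,s}\beta_i^s(v),\qquad \hat A(t)=\frac{\sqrt P}{N}A(t).$$
Let $c_S$ be the expected maximum of $S$ independent standard normal variables, and put $c=(1-\theta)c_S$. The standard normal distribution function is $\Phi$.

**Theorem 1.** *Fix $S\ge2$, $\theta\in(0,1)$ and an integer $J\ge1$, and put $\gamma_J=4^{-J-1}$. In the herd limit,*
$$\max_{t\le JM}\left|\frac{k(t)}P-2f(t)\bigl(1-f(t)\bigr)\right|\le \exp(-m^{\gamma_J}).$$

**Theorem 2.** *Fix $S\ge2$, $\theta\in(0,1)$ and $j\ge1$. For every bounded continuous $F$, in the herd limit,*
$$\bigl\langle F(f(t),\Omega_{\mu(t)},\hat A(t))\bigr\rangle_j\longrightarrow \mathbb E F(f,\Omega,\hat A).$$
*Here $f$ is uniform on $(0,1)$ and $\Omega$ is an independent standard normal variable. Given both,*
$$\hat A=\begin{cases}0&\text{with probability }1-f,\\[2pt] \pm\, c/\sqrt{2f(1-f)}&\text{with probability } f\,\Phi\!\left(\mp\Omega/\sqrt{S-1}\right).\end{cases}$$

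**Corollary 3.** *Under the assumptions of Theorem 2:*

*(a) The limit demand satisfies $\Pr(|\hat A|>z)=\frac12\bigl(1-\sqrt{1-2c^2/z^2}\bigr)$ for $z\ge\sqrt2\,c$.*

*(b) In the herd limit, the variance per capita satisfies $\langle A^2\rangle_j/N\gtrsim m^{\gamma_j}N/P$.*

*(c) For every bounded continuous $F$, in the herd limit, $\langle \hat A(t)F(\Omega_{\mu(t)})\rangle_j\to\mathbb E[\psi(\Omega)F(\Omega)]$, where*
$$\psi(\omega)=\frac{\pi c}{2\sqrt2}\left(1-2\Phi\Bigl(\frac{\omega}{\sqrt{S-1}}\Bigr)\right),\qquad \mathbb E\psi(\Omega)^2=\frac{\pi c^2}{4}\arcsin\frac1S .$$

Part (c) identifies the component of the demand predictability $H_A$ of [8] that the bias explains. An imbalance of order $\sqrt N$ produces a mean demand of order $N/\sqrt P$ in the opposite direction. For $S=2$ its mean square is $(1-\theta)^2\pi N^2/(24P)$. For equal fractions all the biases $\Omega_v$ vanish.

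## 4. The mesoscopic perspective

We use three standard inequalities; see [14] for the first two.

**(I1)** A martingale with $r$ increments bounded by $a$ moves more than $u$ from its initial value with probability at most $2e^{-u^2/(2ra^2)}$. The same bound holds around the mean for a function of $r$ independent variables, each of which can change it by at most $a$.

**(I2)** A 1-Lipschitz function $W$ of a standard Gaussian vector satisfies $\mathbb Ee^{u(W-\mathbb EW)}\le e^{u^2/2}$. By the inequalities of Jensen and Doob, for any filtration,
$$\Pr\bigl(\max_t\mathbb E[W\mid\mathcal F_t]\ge\mathbb EW+u\bigr)\le e^{-u^2/2}.$$

**(I3)** If adapted indicators $I_t$ have conditional probabilities $p_t$, then $\sum I_t\ge\frac12\sum p_t-u$ with probability at least $1-e^{-u}$. Indeed, $\exp\sum(p_t/2-I_t)$ is a supermartingale.

### 4.1. The state and the limit game

Let $x\in\{-1,0,1\}^P$ have $k$ nonzero coordinates. Given its strategies, an agent has mean action
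$$\bar a(v,x)=\sum_sp_s(x)\beta^s(v),$$
where $p_s(x)\ge\theta/S$ is the probability of using strategy $s$.

If $x_v\ne0$, symmetry among the nonzero coordinates gives $\mathbb E\bar a(v,x)=(1-\theta)a_kx_v$. Here $ka_k$ is the expected maximum of $S$ independent sums of $k$ fair signs. Thus $a_k>0$, and $a_k\sim c_S/\sqrt k$ by the central limit theorem.

If $x_v=0$, then $\bar a(v,x)$ is odd under the map $R_v$ that reverses all the agent's strategies at $v$. Hence it has mean zero. Moreover,
$$\tau(v,x)^2:=1-\mathbb E\bar a(v,x)^2\ge\theta/S,\tag{1}$$
because the strategies disagree at $v$ with probability at least $1/2$, and then $|\bar a|\le1-2\theta/S$.

Let $Z(v,x)$, for $x_v=0$, and $\Omega_v$ be jointly centered Gaussian, with the covariances of $\bar a(v,x)$ and $S^{-1/2}\sum_s\beta^s(v)$. The *limit game* evolves as follows at history $v$.

- If $x_v\neq0$, then $a^*=-x_v$ and $A/N=(1-\theta)a_kx_v$.
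- If $x_v=0$, the step is a *query*. Its value is $Y=Z(v,x)+\tau(v,x)\xi$, with a fresh standard normal $\xi$. Then $a^*=-\operatorname{sgn}Y$ and $A/N=0$.

For fixed $m$ and a finite horizon, the trajectory, the biases and $A/N$ converge jointly in law to those of the limit game as $N\to\infty$. To see this, apply the law of large numbers and the central limit theorem to the finitely many sums of $\bar a$, $\bar a^2$ and biases over the agents. Given the strategies, apply them to the independent choices, using (1). The transition probabilities then converge jointly.

It therefore suffices to study the limit game. There $|x_v|\le1$, and $k(t)$ counts the nonzero coordinates of $x(t)$.

For two states $x,x'$, distinguish four *types* of coordinates: nonzero only in $x$; nonzero only in $x'$; equal and nonzero; opposite and nonzero.

**Lemma 4.** *The $\Omega_v$ are independent standard normal variables, and $\operatorname{Cov}(Z(v,x),\Omega_w)=S^{-1/2}1_{v=w}$. For $v\ne w$, the covariance of $Z(v,x)$ and $Z(w,x')$ vanishes unless $x_wx'_v\ne0$, and*
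$$|\operatorname{Cov}(Z(v,x),Z(w,x'))|\lesssim\bigl((1+b)(1+b')\bigr)^{-1/2},\tag{2}$$
*where $b,b'$ count the coordinates of any two distinct types.*

*Proof.* When $x_v=0$, the weights $p_s(x)$ do not involve the entries at $v$. This gives the statements about $\Omega$. Put $g=\bar a(v,x)$ and $g'=\bar a(w,x')$. Oddness gives
$$\mathbb Egg'=\tfrac14\,\mathbb E\bigl[(g-g\circ R_w)(g'-g'\circ R_v)\bigr],$$
which is zero if $x_wx'_v=0$.

The integrand is bounded. It vanishes unless some pair of strategies has utility difference at most 4 in state $x$, and some pair does in state $x'$. A sum of $b$ fair signs lies in a given bounded interval with probability $O((1+b)^{-1/2})$.

If the two pairs coincide, condition on the entries outside the two chosen types. The two constraints confine the independent sums over these types to bounded intervals, which gives (2).

If the pairs differ, reveal last a strategy belonging only to the first pair. This bounds the probability by $O(((1+k)(1+k'))^{-1/2})$, where $k,k'$ are the support sizes. That also implies (2). ∎

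Suppose the game starts from a nonrandom state. The location of each query is determined by the earlier values $Y$. By induction, the conditional law of $(Z,\Omega,\xi)$ given these values is the usual Gaussian conditional law, computed as if the locations had been fixed in advance.

### 4.2. De Bruijn representation

Histories are the vertices of the de Bruijn graph. Its $M$ edges are the words of length $n$, directed from their first $m$ letters (the tail) to their last $m$ letters (the head). The *sibling* $\bar e$ of an edge $e$ is the other edge with the same head.

Let $\nu_t(e)$ count the traversals of $e$ before time $t$. Then $x_v$ is the difference between the counts of the two edges leaving $v$. Write $\|t\|$ for the distance from $t$ to $M\mathbb Z$. The next two lemmas hold for arbitrary outcomes of the queries.

**Lemma 5.** *We have $|\nu_t(e)-t/M|\le n$. The states $x(t)$ and $x(t')$ differ in at least $\|t-t'\|/(2n)-1$ coordinates. In particular, $k(t)\ge\|t\|/(2n)-1$.*

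*Proof.* For $t'\le t$ put $\nu=\nu_t-\nu_{t'}$. Let $\mathcal K\nu(e)$ be the average of $\nu$ over the two edges entering the tail $v$ of $e$. Conservation of flow gives $\nu=\mathcal K\nu+\zeta$, with
$$2\zeta(e)=\pm\bigl(x_v(t)-x_v(t')\bigr)+1_{v=\mu(t')}-1_{v=\mu(t)}.$$
The operator $\mathcal K$ is doubly stochastic, and $\mathcal K^n$ averages over all edges. Hence
$$\nu-(t-t')/M=\sum_{i=0}^{n-1}\mathcal K^i\zeta.$$
For $t'=0$ we have $|\zeta|\le1$, which proves the first claim.

Since $\nu$ is integer valued, the left side has $\ell^1$ norm at least $\|t-t'\|$. If the states differ in $D$ coordinates, the right side has norm at most $n(2D+2)$. ∎

A step has *level* $j$ if it is the $j$-th traversal of its edge. The departures from a vertex have levels $1,1,2,2,\dots$, and the first of each pair is a query. Put
$$C_j(t)=\{e:\nu_t(e)\ge j\}.$$
A vertex is *$j$-cleared* if both its outgoing edges lie in $C_j$. An edge set is *balanced* if its in-degree and out-degree agree at every vertex.

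**Lemma 6.** *The steps of level $j$ form successive closed trails, called $j$-excursions. Each starts at a base vertex and ends there with the base $j$-cleared. Every step of level $j+1$ that reaches a vertex not yet $j$-cleared causes a new $j$-excursion based there.*

*Proof.* We prove the following by induction on $j$. If the walk is at $v$ and $C_1,\dots,C_j$ are balanced, then after finitely many steps of level at most $j$ the same holds and $v$ is $j$-cleared. The case $j=0$ is trivial.

Apply the statement for $j-1$ at $v$, and again after each step of level $j$. If such a step reaches $w\ne v$, then $w$ has more incoming than outgoing edges in $C_j$. It is therefore not $j$-cleared, and the trail continues from $w$. The trail can stop only at $v$, once $v$ is $j$-cleared.

The whole game consists of these procedures at $\mu(0)$ for $j=1,2,\dots$. ∎

### 4.3. Random shift registers

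A *register* $\Pi$ chooses at each vertex one of the two bijections from incoming to outgoing edges. It is a permutation of the edges. For an edge set $C$, let $h(C)$ be the number of vertices with exactly one outgoing edge in $C$.

**Lemma 7.** *Let $\Pi$ be a uniformly random register, let $M^{-1/100}\le\eta\le1/n$, and fix a family $\mathcal H$ of at most $\exp(\eta^{21}M)$ edge sets. With probability at least $1-\exp(-\eta^{21}M)$, every $C$ with $|\Pi C\setminus C|\le\eta^{10}M$ satisfies*
$$h(C)=|C|(1-|C|/M)+O(\eta M),\tag{3}$$
$$|C\cap H|=|C||H|/M+O(\eta M)\qquad(H\in\mathcal H).\tag{4}$$
*Also, for $s\ge\sqrt M$, the number of cycles of $\Pi$ is $O(n\sqrt{sM})$ with probability at least $1-2e^{-n^2s}$.*

*Proof.* The *strand* of length $L$ from $e$ is $e,\Pi e,\dots,\Pi^{L-1}e$. For uniform $e$, it can be coupled with a word of independent fair letters until a vertex repeats. The coupling fails with probability $O(L^2/M)$.

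Taking $L=\lceil M^{1/4}\rceil$ shows that the expected number of cycles is $O(M^{3/4})$. Changing the bijection at one vertex changes this number by one, so (I1) proves the last claim.

From now on $L=\lceil\eta^{-9}\rceil$. The sets $C$ in the statement, and their complements, satisfy
$$|\Pi^iC\,\triangle\, C|=O(\eta M)\qquad(0\le i<L).\tag{5}$$

*Proof of (4).* Consider
$$\frac1M\sum_e\Bigl|\frac1L\sum_{i<L}1_H(\Pi^ie)-\frac{|H|}M\Bigr|.$$
In a word of independent letters, edges at least $n$ steps apart are independent. So this quantity has mean at most $\sqrt{2n/L}+O(L^2/M)=O(\eta)$.

One vertex affects at most $2L$ strands, and thus changes the quantity by $O(L/M)$. By (I1) it is $O(\eta)$, except with probability $2\exp(-c_0\eta^{20}M)$ for a constant $c_0>0$. A union bound over $\mathcal H$ and (5) give (4).

*Proof of (3).* Let $\chi(e,e')$ count the pairs $0\le i,i'<L$ for which $\Pi^ie$ and $\Pi^{i'}e'$ are siblings. Its row and column sums equal $L^2$. Put
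$$\Delta=\max_{C,C'}\Bigl(\frac{|C||C'|}{M^2}-\frac1{L^2M}\sum_{e\in C,\,e'\in C'}\chi(e,e')\Bigr),$$
with the maximum over all edge sets. We show below that $\mathbb E\Delta=O(\eta)$. One vertex changes $\Delta$ by $O(L/M)$, so $\Delta=O(\eta)$ with the same failure probability as before.

By (5), it follows that $|\bar C\cap C'|\ge|C||C'|/M-O(\eta M)$ for $C'=C$ and $C'=C^c$. The two left sides add up to $|C|$, so both bounds are equalities up to $O(\eta M)$. Finally,
$$|\bar C\cap C^c|=h(\Pi C)=h(C)+O(\eta M),$$
which is (3).

*The mean of $\Delta$.* Sample two groups of $r=\lceil\eta^2M/L\rceil$ strands, with independent uniform starting edges. For subsets $I,I'$ of the two groups, let $X(I,I')$ be the sum of $\chi$ over their pairs of starting edges.

Given $\Pi$, take for $I,I'$ the strands that start in the maximizing sets $C,C'$. Then $|I||I'|L^2/M-X(I,I')$ has conditional mean $r^2L^2\Delta/M$. It therefore suffices to prove
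$$\mathbb E\max_{I,I'}\bigl(|I||I'|L^2/M-X(I,I')\bigr)\lesssim\eta\, r^2L^2/M.\tag{6}$$

Reveal the first group, and then the second group step by step. Let $H_I$ be the set of siblings of edges on the strands in $I$, and let $H$ be this set for the whole first group. Then $|H_I|\ge|I|L-(rL-|H|)$. Counting repeated edges gives $\mathbb E(rL-|H|)\lesssim\eta^2rL$.

At a position $t$ in the second group, imagine appending $2n$ fair letters. The edges $w,y$ reached after $n$ and $2n$ steps are independent and uniform. If the $2n$ departure vertices are distinct and unrevealed, the strand follows this continuation with probability exactly $2^{-2n}$. There are three possible obstructions.

1. The first half meets a revealed vertex or repeats a vertex. This depends only on $w$; call its conditional probability $p_t$.
2. We have $y\in H$, and a departure vertex between $w$ and $y$ is the head of an edge on one of the $2r$ strands. Call the probability of this, given all the strands, $B$.
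3. A departure vertex in the second half repeats an earlier vertex of the continuation. This has probability $O(n^2/M)$.

Consequently,
$$\Pr(e_{t+2n}\in H_I\mid\text{past at }t)\ge(1-p_t)|H_I|/M-B-O(n^2/M).\tag{7}$$

The number $p_t$ also equals the conditional probability that the actual strand meets a previously revealed vertex during its next $n$ departures. Given $\Pi$, each other strand meets a specified vertex with probability at most $2L/M$. Hence
$$\mathbb Ep_t\lesssim nrL/M+L^2/M\lesssim\eta.$$

To estimate $B$, fix one of the $rL$ positions in the first group, and let $y$ be the sibling of its edge. Other strands meet the path from $w$ to $y$ with probability $O(nrL/M)=O(\eta)$.

For the strand containing that position, use the coupling with independent letters. A departure vertex is a suffix of $w$ followed by a prefix of $y$. Compare it with a specified vertex of the strand. If a nonempty prefix of $y$ is aligned with its own position, equality is impossible, because its first letter was reversed. Otherwise the $m$ equations between letters contain no cycle, and they hold with probability $2^{-m}$. This strand thus contributes $O((nL+L^2)/M)$. We conclude that $\mathbb EB\lesssim\eta rL/M$.

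The count $X(I,I')$ is at least the number of positions on strands in $I'$ whose edges lie in $H_I$. Omit the first $2n$ positions of each strand and subtract the conditional probabilities in (7). The remaining sum splits into $2n$ martingales, according to the position modulo $2n$. By (I1), it exceeds $\eta^3rL$ in absolute value with probability at most
$$4n\exp\bigl(-\eta^6rL/(8n^2)\bigr)\le4n\,e^{-r/(8\eta)}.$$
There are only $4^r$ pairs $I,I'$. Summing (7) and using the estimates for $p_t$, $B$ and $|H_I|$ proves (6). ∎

### 4.4. One period with unequal fractions

Call a count vector $\nu$ a *$(j,s)$-reset* if it is reachable for some outcomes of the queries and $\sum_e|\nu(e)-j|\le s$. It determines the time, the vector $x$ and, by conservation of flow, the current history. For each $j$ there are at most $(2M+1)^s$ such vectors.

**Proposition 8.** *Let $(\ln n)^2\le\lambda\le(\frac12\ln M)^{1/3}$, and put $s=Me^{-\lambda^3}$ and $\rho=e^{-\lambda}$. Start the limit game from a fixed, nonrandom $(j-1,s)$-reset. With probability $1-O(ne^{-n^2s})$, it reaches a $(j,2\rho M)$-reset at a stopping time $T$, and the following hold from the start until $T$:*

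*(i) The number of steps of level other than $j$ is $O(n\rho^2M)$.*

*(ii) With $\varphi=|C_j|/M$, we have $h(C_j)=M\varphi(1-\varphi)+O(\rho^8M)$.*

*(iii) The sum of the last letters of the edges in $C_j$, and the sum of the outcomes of the level-$j$ queries, are both $O(\rho^8M)$.*

*Proof.* Let $T$ be the first time at which $\varphi\ge1-\rho$ or $|C_{j+1}|\ge\rho^2M$. By Lemma 5, (i) holds, there are at most $2M$ steps, and each vertex is queried $O(n)$ times. The main task is to show that the first stopping condition is the one that occurs.

We discard events of probability $O(e^{-n^2s})$ as we go. Note that $\rho$ is smaller than any fixed power of $1/n$, and $s/M$ is smaller than any fixed power of $\rho$. Below, "cleared" means $j$-cleared.

**Step 1. Level $j$ follows a uniform register.**

Call a vertex a *seed* if some incident edge initially has count different from $j-1$. There are $O(s)$ seeds. A level-$j$ query at any other vertex $v$ is called *primary*.

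Up to this query, $x_v$ has been zero since the start. By Lemma 4, its value is standard normal and independent of all earlier values.

If a level-$j$ edge $e$ has entered $v$ before its primary query, define $\Pi e$ to be the edge chosen by the query. At all other vertices define $\Pi$ by independent fair coins. Each choice is fair given the preceding ones, so $\Pi$ is uniform.

By Lemma 6, a vertex left at level $j$ before being entered at that level is the base of an excursion, and ends up cleared. Hence $\Pi$ matches the incoming and outgoing edges of $C_j$ everywhere, except at seeds and at the two ends of an unfinished excursion. Thus $|\Pi C_j\setminus C_j|=O(s)$.

Apply Lemma 7 with $\eta=\rho^8$. Put
$$\ell=\lceil22\log_2(1/\eta)\rceil=O(\lambda).$$
A *block* is the set of $2^\ell$ edges with a given prefix of length $n-\ell$. Let $\mathcal H$ consist of all unions of blocks and the set of edges ending in $+1$. This gives (ii) and the first part of (iii). The second part follows from (I1), since primary outcomes are fair.

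Every completed $j$-excursion that begins after the start and avoids the seeds is a union of cycles of $\Pi$. So the number $X$ of $j$-excursions up to $T$ satisfies
$$X\lesssim n\sqrt{sM}=nMe^{-\lambda^3/2}.\tag{8}$$

Call $t<T$ a *middle time* if $\varphi(t)\ge\rho^4$. At middle times,
$$k(t)\gtrsim\rho^4M,\qquad s+|C_{j+1}(t)|\lesssim\rho\,k(t).\tag{9}$$
Indeed, $k\ge h(C_j)$. For $\varphi\ge\rho$, the second bound follows from the definition of $T$. For $\varphi<\rho$, all edges of $C_{j+1}$ leave cleared vertices, so $|C_{j+1}|\le|C_j|-h(C_j)\lesssim\varphi^2M$.

**Step 2. Correlations with other histories are summable.**

Put $K=4\sqrt\lambda$. Call a vertex *regular* if it has had a primary query, made at a middle time, with $|Y|\le K$. Call it *irregular* if it is a seed or has had a primary query without these properties. By (I1), only $O(\rho^4M)$ vertices are irregular at time $T$.

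Consider a query of level $j+1$ at a regular vertex $v$, at a time $t<T$. Let $t_0$ be either $t$ or the time of the primary query at $v$. For each query $q$ before $t$ at a vertex other than $v$, let $\Gamma_q$ be its covariance with the query at $t_0$, computed for fixed locations. We claim that
$$\sum_q|\Gamma_q|\lesssim1,\qquad\sum_q\Gamma_q^2\lesssim\frac{n^2}{\rho^4M}.\tag{10}$$

Write $k_0=k(t_0)$, and let $t_q$ be the time of $q$. By Lemma 4, only queries at vertices in the support of $x(t_0)$ contribute. There are $O(nk_0)$ of them.

Compare $x(t_0)$ with $x(t_q)$. The largest of the four types has at least $\max(k_0,k(t_q))/3$ coordinates. A coordinate with opposite values belongs to a seed or to a vertex that has been left at level $j+1$. By (9), applied at the later of the two times, the opposite type is therefore not the largest.

It follows that the second largest type has at least $\min(k_0,k(t_q),D)/3$ coordinates, where $D$ counts the coordinates in which the states differ. Lemmas 4 and 5 give
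$$\Gamma_q^2\lesssim\frac1{k_0}\Bigl(\frac1{k_0}+\frac n{1+\|t_q\|}+\frac n{1+\|t_q-t_0\|}\Bigr).\tag{11}$$
The $t_q$ are distinct and lie in an interval of length $2M$. Summing (11) gives the second bound in (10). It also shows that any $y$ queries contribute
$$O\bigl(y/k_0+\sqrt{ny/k_0}\bigr)\tag{12}$$
to the first sum. We now bound that sum in the two cases.

*Case $t_0=t$.* List in time order the $r$ primary queries whose vertices have not been left again by time $t$. At the $i$-th of them, $i-1$ coordinates already have the nonzero values they have at $t$. Another $r-i+1$ coordinates are zero then and nonzero at $t$. By (2), these queries contribute at most a constant times
$$\sum_{i=1}^r\bigl(i(r-i+1)\bigr)^{-1/2}=O(1).$$
Every other contributing query is at a seed or at a vertex that has been left at level $j+1$. By (9) there are $O(n\rho k_0)$ of these, and (12) applies.

*Case $t_0<t$.* Only queries after $t_0$ contribute. If $k(t_q)\ge n^2k_0$, then (2) gives $|\Gamma_q|\lesssim1/(nk_0)$, so these terms sum to $O(1)$.

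The remaining contributing queries are at seeds or have level at least $j+1$. Applying (9) at the last of them shows that there are $O(n^3\rho k_0)$. Again (12) applies, and (10) is proved.

**Step 3. Either outcome is possible at a regular vertex.**

Let $\mathcal F_t$ be generated by the query values since the start. Let $G$ be their covariance matrix for fixed locations, and put $\alpha=G^{-1}Y$. Gaussian conditioning gives
$$\mathbb E[\xi_q\mid\mathcal F_t]=\tau_q\alpha_q .$$

Let $W$ be the Euclidean distance from $(\xi_q)_{q\le2M}$ to the cube $[-K,K]^{2M}$. It is convex and 1-Lipschitz, and
$$\mathbb EW\le\sqrt{2M}e^{-K^2/4}=\sqrt{2M}\rho^4.$$
By (I2), $\mathbb E[W\mid\mathcal F_t]\lesssim\rho^4\sqrt M$ for all $t\le T$. Jensen's inequality and (1) then give, at each time, a decomposition
$$\alpha=\alpha'+\alpha'',\qquad\|\alpha'\|_\infty\lesssim K,\qquad\|\alpha''\|_2\lesssim\rho^4\sqrt M.$$
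By (10), for both choices of $t_0$,
$$\Bigl|\sum_q\Gamma_q\alpha_q\Bigr|\lesssim K+n\rho^2\lesssim K.\tag{13}$$

Let $q_v$ be the primary query at $v$. It is the only earlier query there since the start. Row $q_v$ of $Y=G\alpha$, together with (13) and $|Y_{q_v}|\le K$, gives $|\alpha_{q_v}|\lesssim K$.

The conditional mean of the new query is $\Gamma_0\alpha_{q_v}+\sum_q\Gamma_q\alpha_q$, where $t_0=t$ and $|\Gamma_0|\le1$. It is therefore $O(K)$. Its conditional variance is at least $\theta/S$. Hence each outcome has conditional probability at least
$$\delta=e^{-O(\lambda)}.\tag{14}$$

**Step 4. The next level cannot run ahead.**

Let $d_t(v)$ be the length of a shortest directed path from $v$ to an uncleared vertex, all of whose earlier vertices are cleared and regular. It is infinite if there is no such path. The function $d_t(v)$ is nondecreasing in $t$: at an earlier time, stop the same path at its first uncleared vertex.

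We first show that
$$\#\{v:d_T(v)>\ell\}\lesssim\ell\rho^3M.\tag{15}$$
The complement $R$ of $C_j(T)$ has at least $\rho M-1$ edges. Apply (4) to the union of the blocks in which $R$ has density below $\rho/2$. These blocks form a proportion $O(\rho^7)$ of all blocks.

The last edges of the $2^\ell$ paths of length $\ell$ from $v$ form a block. So, for all but a proportion $O(\rho^7)$ of the vertices $v$, at least a fraction $\rho/2$ of these paths end in $R$.

Every vertex on a random path from a uniform starting vertex is uniform. Such a path therefore meets an irregular vertex with probability $O(\ell\rho^4)$. By Markov's inequality, all but a proportion $O(\ell\rho^3)$ of the vertices have a path that ends in $R$ and avoids irregular vertices. The tail of an edge of $R$ is uncleared, which proves (15).

Now let $Q_i$ count the level-$(j+1)$ queries before $T$ that are made at a vertex with $d_t\le i$. Then $Q_0=0$. Call such a query successful if it follows a shortest path selected by a fixed rule. By (14) and (I3), for each $i\le\ell$ there are at least $\delta Q_i/2-n^2s$ successes among them.

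A success that reaches an uncleared vertex causes a new $j$-excursion. Any other success reaches a cleared regular vertex with $d_t\le i-1$. The level-$(j+1)$ query there is made either at the next step or earlier, when the distance was no larger. Each vertex is entered at most twice at level $j+1$. Allowing for the last step before $T$, we obtain
$$\delta Q_i/2-n^2s\le X+2Q_{i-1}+1.$$

Iterating, and using (8) and (14),
$$Q_\ell\lesssim(8/\delta)^\ell\, nMe^{-\lambda^3/2}=nMe^{O(\lambda^2)-\lambda^3/2}=o(\rho^2M).$$
Together with (15), this gives
$$|C_{j+1}(T)|\lesssim s+Q_\ell+\ell\rho^3M=o(\rho^2M).$$
Hence $\varphi(T)\ge1-\rho$. By (i), the state at $T$ is a $(j,2\rho M)$-reset. ∎

### 4.5. Periodicity

*Proof of Theorem 1.* Put
$$\lambda_1=(\tfrac12\ln M)^{1/3},\qquad\lambda_{j+1}=(\lambda_j-\ln2)^{1/3}.$$
Then $s_{j+1}=2\rho_jM$. For fixed $j$, the number $\lambda_j$ is of order $m^{3^{-j}}$, so Proposition 8 applies. The initial state is a $(0,s_1)$-reset.

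The reset actually reached depends on the disorder. Given $(Z,\Omega)$, however, the game is a Markov chain. By the strong Markov property, the probability of reaching a reset and then failing is at most the sum of the failure probabilities over all fixed resets. This sum is
$$O\bigl(n(2M+1)^{s_j}e^{-n^2s_j}\bigr)=o(1).$$
So the conclusions of Proposition 8 hold successively for $j=1,\dots,J+1$, with probability tending to one.

During stage $j$, part (i) gives
$$t=(j-1+\varphi)M+O(n\rho_j^2M),\qquad k(t)=h(C_j)+O(n\rho_j^2M).$$
As a periodic function, $f(1-f)$ is Lipschitz. By (ii), the error in Theorem 1 is $O(n\rho_{J+1}^2)$, which is less than $\exp(-m^{\gamma_J})$. ∎

### 4.6. Demand, variance per capita and predictability

*Proof of Theorem 2.* Stage $j$ and period $j$ differ by $o(M)$ steps. All but $o(M)$ of these steps have level $j$ and leave a vertex that is not a seed. Let $\sigma_v$ be the outcome of the primary query at $v$.

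By (ii), up to phase $f$ there are $(f^2/2+o(1))M$ second departures of level $j$ and $(f-f^2/2+o(1))M$ first departures. These append the letters $-\sigma_v$ and $\sigma_v$ respectively. By (iii), the sum of $\sigma_v$ over either class is $o(M)$, uniformly in $f$.

Thus, in the limiting empirical law, a step at phase $f$ is a second departure with probability $f$, and $\sigma_v$ is an independent fair sign. At first departures $\hat A=0$. At second departures, Theorem 1 gives
$$\hat A=\frac{(c+o(1))\,\sigma_v}{\sqrt{2f(1-f)}},$$
uniformly for $f$ in compact subsets of $(0,1)$.

It remains to include the bias. Fix a starting reset and a list of $O(n\rho_j^2M)$ signs. Define a *driven game* in which the queries that are not primary take their outcomes from this list. Stop it at $T$, or when it needs a sign beyond the list. On the event of Proposition 8, the actual stage coincides with one of these games. There are only $e^{o(P)}$ choices of the reset and the list.

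In a driven game, Lemma 4 shows that the successive pairs $(Y_{q_v},\Omega_v)$ are independent standard Gaussian pairs with correlation $S^{-1/2}$. The trajectory depends only on the signs $\sigma_v=-\operatorname{sgn}Y_{q_v}$. Given the trajectory, the corresponding biases are therefore independent, each with its conditional law given $\sigma_v$.

Each vertex contributes at most two steps of level $j$. By (I1), replacing $F$ by its conditional mean changes the time average by more than a fixed amount with probability exponentially small in $P$. This bound survives the union over the $e^{o(P)}$ choices.

So in the limit $(\sigma,\Omega)$ has the law of $(-\operatorname{sgn}Y,\Omega)$, independently of the phase and the kind of departure. Finally,
$$\Pr(\sigma=\pm1\mid\Omega)=\Phi\bigl(\mp\Omega/\sqrt{S-1}\bigr).\qquad∎$$

*Proof of Corollary 3.* For (a), integrate $f$ over the set where $2f(1-f)<c^2/z^2$.

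For (b), Theorem 1 shows that $k$ falls from at least $P/4$ to at most $P\exp(-m^{\gamma_j})$ during the second half of period $j$. It moves by unit steps, and a step from $k$ to $k-1$ has $\hat A^2\gtrsim P/k$. Summing over $k$ gives $\langle\hat A^2\rangle_j\gtrsim m^{\gamma_j}$.

For (c), we need uniform integrability. We always have $|\hat A(t)|\lesssim\sqrt{P/(1+k(t))}$. Put $\varepsilon=\exp(-m^{\gamma_j})$. By Lemma 5, the times with $\|t\|\le2\varepsilon M$ contribute $O(\sqrt{n\varepsilon})=o(1)$ to $\langle|\hat A|\rangle_j$. At all other times, Theorem 1 gives $k(t)\gtrsim\|t\|$. Hence the times with $\|t\|\le uM$ contribute $O(\sqrt u)+o(1)$, and Theorem 2 extends to $\hat AF(\Omega)$.

The formula for $\psi$ follows from $\int_0^1\sqrt{f/(1-f)}\,df=\pi/2$. For its mean square, take two copies of $Y$ that are independent given $\Omega$. They have correlation $1/S$, so the product of their signs has mean $\frac2\pi\arcsin\frac1S$. ∎

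## 5. Conclusions

For the steplike payoff with noisy choice, and over any fixed number of periods in the herd limit, the quenched disorder acts differently on the size and on the sign of the demand. The size follows a periodic law that is independent of the bias of the current history. The sign follows that bias in reverse, with an explicit response function. This gives a quantitative form, at large memory, to the predictability found in [8].

The proof has two limitations. It needs $\theta>0$ in Step 3, where the noise controls the conditional law of repeated decisions. Its error bounds also weaken from one period to the next, so it does not describe the stationary state at fixed $m$. Removing these restrictions, and replacing the iterated limit by an explicit relation between $N$ and $P$, remain open.

## References

[1] D. Challet, Y.-C. Zhang, Physica A 246 (1997) 407.

[2] R. Savit, R. Manuca, R. Riolo, Phys. Rev. Lett. 82 (1999) 2203.

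[3] D. Challet, M. Marsili, R. Zecchina, Phys. Rev. Lett. 84 (2000) 1824.

[4] A. C. C. Coolen, J. Phys. A 38 (2005) 2311.

[5] P. Jefferies, M. L. Hart, N. F. Johnson, *Deterministic dynamics in the minority game*, arXiv:cond-mat/0103259.

[6] K. H. Ho, W. C. Man, F. K. Chow, H. F. Chau, *Memory is relevant in the symmetric phase of the minority game*, arXiv:cond-mat/0411554.

[7] G. Acosta, I. Caridi, S. Guala, J. Marenco, *The full strategy minority game*, arXiv:1101.5828.

[8] K. Wawrzyniak, W. Wiślicki, *Mesoscopic approach to minority games in herd regime*, arXiv:1112.0210; see also arXiv:0907.3231.

[9] A. Cavagna, J. P. Garrahan, I. Giardina, D. Sherrington, Phys. Rev. Lett. 83 (1999) 4429; M. Hart, P. Jefferies, N. F. Johnson, P. M. Hui, Phys. Rev. E 63 (2001) 017102.

[10] V. B. Priezzhev, D. Dhar, A. Dhar, S. Krishnamurthy, *Eulerian walkers as a model of self-organised criticality*, arXiv:cond-mat/9611019; L. Florescu, L. Levine, Y. Peres, *The range of a rotor walk*, arXiv:1408.5533.

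[11] R. Arratia, E. R. Canfield, A. W. Hales, *Random feedback shift registers, and the limit distribution for largest cycle lengths*, arXiv:1903.09183.

[12] E. Bolthausen, Commun. Math. Phys. 325 (2014) 333.

[13] O. Goldreich, S. Goldwasser, D. Ron, J. ACM 45 (1998) 653.

[14] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
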